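# Pair-switching rerandomization with many covariates: variance reduction without normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pair-switching rerandomization exchanges treated and control units by a Metropolis rule with exponent $\gamma$ until the Mahalanobis distance is at most $a$. Its variance reduction is known through a lower bound that assumes additive effects and exactly normal differences in means. We remove both assumptions and replace the bound by an asymptotically exact formula. The error tends to zero with the largest leverage score, uniformly in the sample size $n$, the number of covariates $p$, and the potential outcomes. The result therefore allows any order $p=o(n)$, which is optimal when $a/p$ is bounded away from one. We require equal group sizes, $a\le p$ with $a$ of order $p$, and $\gamma=O(p)$. When $p$ is unbounded, we also require $a+2\gamma$ to exceed $p$ by a fixed proportion. Under these conditions, the algorithm needs $O(n)$ iterations on average, and for diverging $p$ the boundary $a+2\gamma=p$ is sharp for this property. Under further regularity conditions on the outcomes, we obtain the asymptotic distribution of the difference-in-means estimator and, for diverging $p$, valid confidence intervals.

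## 1. Introduction

Complete randomization balances covariates only on average. Rerandomization enforces balance in the realized experiment by redrawing the assignment until the Mahalanobis distance between the two groups is at most a threshold $a$. Morgan and Rubin (2012) computed the resulting variance reduction under additivity and normality. Li, Ding and Rubin (2018) removed these assumptions asymptotically for a fixed number $p$ of covariates. Wang and Li (2022) allowed $p$ to diverge, and their conditions deliver the full precision gain when $p=o(\log n)$. All these results concern the uniform distribution on the acceptable assignments, which is expensive to sample by rejection.

Zhu and Liu (2023) proposed pair-switching rerandomization (PSRR), a Metropolis chain stopped at the first acceptable assignment. Their Theorem 3 states that, with equal group sizes, PSRR reduces the variance by a proportion of at least $(1-a/p)R^2$. It assumes additive effects and normally distributed differences in means of the outcome and covariates. In a finite population these differences take finitely many values, so they cannot be exactly normal. Approximate normality under complete randomization does not settle the matter either, because the output of PSRR depends on the whole path of the chain. Zhu and Liu left the asymptotic distribution of the estimator as an open problem.

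Subsequent work has either kept these assumptions or changed the design. Lu, Liu, Lin and Wang (2025) and Ribeiro Junior (2026) gave the same bound for two other search algorithms, again under additivity and normality. Closest to our work, Lu, Zhang and Zhu (2026) added a rejection step to the pair-switching chain. Their output becomes uniform as the run length tends to infinity, but this guarantee does not cover their practical early-stopping version. For the Gram–Schmidt walk design, Harshaw et al. (2024) bounded the variance by a ridge regression loss, and Chatterjee, Dey and Goswami (2023) proved a central limit theorem. Their arguments use a martingale structure that PSRR lacks.

Our first contribution is a design-based variance formula for the unmodified PSRR algorithm with equal groups. It covers every fixed $(p,a,\gamma)$ with $a\le p$, where $\gamma$ is the Metropolis exponent. It also covers diverging $p$, provided that $a\le p$ is of order $p$, $\gamma=O(p)$, and $a+2\gamma$ exceeds $p$ by a fixed proportion. The only requirement on the data is that the largest leverage score be small. In particular, there is no restriction of the form $p=o(\log n)$ or $p=o(\sqrt n)$.

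Our second contribution is the asymptotic distribution of the estimator in the same range, when no unit dominates the outcomes. For diverging $p$ it is normal and leads to closed-form confidence intervals. Our third contribution concerns computation. We prove that PSRR needs a linear number of iterations in this range. For diverging $p$, we identify the leading constant and the value of $\gamma$ below which linearity fails.

Langevin limits of small-step Metropolis chains are classical in fixed dimension (Gelfand and Mitter, 1991). High-dimensional transient limits are known for Gaussian and product targets (Christensen, Roberts and Rosenthal, 2005; Jourdain, Lelièvre and Miasojedow, 2015). Here the state space is discrete, the target is not a product, and the acceptance probability has a kink. Our main tool is a dimension-free Poincaré inequality for the law of the chain at a finite time. Its proof starts from the semigroup interpolation of Bakry and Émery (1985). As in the equilibrium inequality of Eldan, Koehler and Zeitouni (2022), the interaction is measured in operator norm.

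Section 2 sets up notation, Section 3 states the results, and Section 4 discusses their limitations. The Appendix contains the proofs.

## 2. Randomized experiments and rerandomization

### 2.1 Framework and notation

Unit $i=1,\dots,n$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and fixed covariates $X_i\in\mathbb R^p$. We assume that the covariates have a nonsingular sample covariance matrix. Throughout, $n$ is even and exactly $n/2$ units are treated. Let $W_i$ be the treatment indicator and $\sigma=2W-1$. Let $\tau$ be the average treatment effect and $\widehat\tau$ the difference-in-means estimator. We write $|\cdot|$ for the Euclidean norm.

Let $U$ be an $n\times p$ matrix whose columns are an orthonormal basis for the centered covariates. Denote its rows by $u_i$, and put
$$H=UU^{\mathrm T},\qquad h_i=|u_i|^2,\qquad h=\max_i h_i .$$
The largest leverage score satisfies $h\ge p/n$. When the scores are of comparable size, $h\to0$ is equivalent to $p=o(n)$. The Mahalanobis distance between the two covariate means is $M=(1-1/n)\,\sigma^{\mathrm T}H\sigma$.

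Let $y(1),y(0)\in\mathbb R^n$ be the centered potential outcome vectors, and suppose that $y=y(1)+y(0)\neq0$. With CR denoting complete randomization,
$$\widehat\tau-\tau=\frac{y^{\mathrm T}\sigma}{n},\qquad \mathrm{var}_{\rm CR}(\widehat\tau)=\frac{|y|^2}{n(n-1)}.\tag{1}$$
We define $R^2=|Hy|^2/|y|^2$. Under additivity, this is the $R^2$ of Zhu and Liu (2023).

### 2.2 Pair-switching rerandomization

Given $a>0$ and $\gamma\ge0$, PSRR proceeds as follows.

1. Draw a completely randomized assignment.
2. If $M\le a$, output the current assignment.
3. Otherwise, choose a treated unit and a control unit uniformly at random. Let $M^*$ be the distance after switching them. Make the switch with probability $\min\{1,(M/M^*)^\gamma\}$, and return to Step 2.

Let $\mathcal N$ be the number of executions of Step 3. The procedure is invariant under $\sigma\mapsto-\sigma$, so $\widehat\tau$ is unbiased (Zhu and Liu, 2023, Theorem 2).

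## 3. Pair-switching rerandomization with many covariates

### 3.1 Variance reduction

The following condition restricts the two parameters chosen by the experimenter.

**Condition 1.** For a constant $\eta\in(0,1)$:

(i) $\eta p\le a\le p$ and $0\le\gamma\le p/\eta$;

(ii) either $a+2\gamma\ge(1+\eta)p$ or $p\le1/\eta$.

Every fixed $(p,a,\gamma)$ with $0<a\le p$ satisfies Condition 1 for some $\eta$. Part (ii) follows from part (i) whenever $\gamma\ge p/2$. Define
$$\nu_{p,a}=E\{\min(\chi^2_p,a)\}/p .$$

**Theorem 1.** *For every $\eta\in(0,1)$ and $\epsilon>0$, there is $h_0=h_0(\eta,\epsilon)>0$ with the following property. If the groups have equal sizes, Condition 1 holds, and $h\le h_0$, then PSRR terminates almost surely and, for all potential outcomes with $y\ne0$,*
$$\left|\frac{\mathrm{var}_{\rm CR}(\widehat\tau)-\mathrm{var}_{\rm PSRR}(\widehat\tau)}{\mathrm{var}_{\rm CR}(\widehat\tau)}-(1-\nu_{p,a})R^2\right|\le\epsilon .$$

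Since $\nu_{p,a}<a/p$, the reduction $(1-\nu_{p,a})R^2$ is at least the earlier bound $(1-a/p)R^2$. More precisely, let $p_a=P(\chi^2_p\le a)$, and let $\nu_{\rm RR}=E(\chi_p^2\mid\chi_p^2\le a)/p$ be the corresponding factor for classical rerandomization. Then
$$\nu_{p,a}=p_a\nu_{\rm RR}+(1-p_a)\,a/p .$$
Thus the earlier bound is nearly attained when $p_a$ is small.

The constant $h_0$ does not depend on $n$ or $p$. Along any sequence with $h\to0$, we may therefore take $\gamma=p$ and let $a/p\to0$ sufficiently slowly. PSRR then achieves the full reduction $R^2+o(1)$.

Some condition on the leverage scores is unavoidable.

**Theorem 2.** *Suppose that the groups have equal sizes, $a\le p<n-1$, and PSRR terminates almost surely.*

*(i) For every covariate matrix, there are additive potential outcomes with $R^2=0$ and*
$$\frac{\mathrm{var}_{\rm PSRR}(\widehat\tau)}{\mathrm{var}_{\rm CR}(\widehat\tau)}\ge1+\frac{p-a}{n-1-p}.$$

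*(ii) For $p=1$ and every even $n\ge4$, there are a covariate and additive potential outcomes with $R^2=0$ for which this ratio exceeds 2.*

By part (i), for $a<p$ the exact inequality of Zhu and Liu fails for some outcomes at every covariate matrix once normality is dropped. It can hold up to a vanishing error, with $a/p$ bounded away from one, only if $p=o(n)$. Part (ii) shows that $p/n$ cannot replace $h$ in Theorem 1.

### 3.2 Asymptotic distribution and confidence intervals

Let $\varepsilon_0,\dots,\varepsilon_p$ be independent standard normal variables, and put
$$L_{p,a}=\varepsilon_1\min\Big\{1,\Big(a\Big/\sum_{j=1}^p\varepsilon_j^2\Big)^{1/2}\Big\}.$$
This is a coordinate of a normal vector *projected* onto the acceptance ball, whereas classical rerandomization *conditions* on that ball. Its variance is $\nu_{p,a}$.

**Theorem 3.** *Consider a sequence of experiments with equal group sizes that satisfies Condition 1 with a common $\eta$. Suppose that $h\to0$ and $\max_i y_i^2/|y|^2\to0$. Under PSRR, the 2-Wasserstein distance between the laws of*
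$$\frac{\widehat\tau-\tau}{\{\mathrm{var}_{\rm CR}(\widehat\tau)\}^{1/2}}\qquad\text{and}\qquad(1-R^2)^{1/2}\varepsilon_0+R\,L_{p,a}$$
*tends to zero. If also $p\to\infty$, then*
$$\frac{\widehat\tau-\tau}{[\mathrm{var}_{\rm CR}(\widehat\tau)\{1-(1-a/p)R^2\}]^{1/2}}\xrightarrow{d}N(0,1).$$

Following Li, Ding and Rubin (2018), we estimate the explained and residual parts of the variance separately. For $j=0,1$, let $\overline Y_j$ be the observed mean in arm $j$, and let $\widehat y(j)$ have entries $2I_{\{W_i=j\}}\{Y_i(j)-\overline Y_j\}$. Define
$$\widehat V=\frac1{n^2}\Big[\frac ap\,\big|H\{\widehat y(1)+\widehat y(0)\}\big|^2+\sum_{j=0}^1\big\{|\widehat y(j)|^2-2|H\widehat y(j)|^2\big\}_+\Big].$$

**Theorem 4.** *Consider a sequence with equal group sizes that satisfies Condition 1 with a common $\eta$, with $h\to0$ and $p\to\infty$. Suppose that $\max_{i,j}y_i(j)^2=o(|y|^2)$ and $|y(1)|^2+|y(0)|^2=O(|y|^2)$. Let $z_{1-\alpha/2}$ be the $1-\alpha/2$ standard normal quantile. Under PSRR, the interval $\widehat\tau\pm z_{1-\alpha/2}\widehat V^{1/2}$ has asymptotic coverage at least $1-\alpha$. Under additivity, its coverage tends to $1-\alpha$.*

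### 3.3 Computational cost

**Theorem 5.** *Suppose that the groups have equal sizes.*

*(i) There are constants $C,h_0>0$, depending only on $\eta$, such that Condition 1 and $h\le h_0$ imply $E(\mathcal N)\le Cn$.*

*(ii) If $h\to0$, $p\to\infty$, $a/p\to\nu\in(0,1)$ and $\gamma/p\to\bar\gamma\in[0,\infty)$, then, in probability,*
$$\frac{\mathcal N}{n}\to\begin{cases}\dfrac18\log\dfrac{2\bar\gamma}{2\bar\gamma+\nu-1},&\nu+2\bar\gamma>1,\\[2mm] \infty,&\nu+2\bar\gamma\le1.\end{cases}$$

Once $U$ is available, each iteration costs $O(p)$ operations. Part (ii) shows that $\gamma$ should grow with $p$: a fixed value, such as the default $\gamma=10$, eventually falls in the slow regime. The empirical choice of Lu, Zhang and Zhu (2026), which is $\gamma=p/1.8$ in our notation, lies in the fast regime for every $\nu$.

## 4. Discussion

In the range of Condition 1, and with small leverage scores, PSRR admits a variance formula and a distribution theory even though its output is not uniform on the acceptable assignments.

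Several cases remain open. We do not treat unequal groups, sequential experiments, or nearly greedy rules with $\gamma\gg p$. For diverging $p$, we do not determine the variance in the slow regime. Finally, the last step of our proof uses compactness, so Theorem 1 gives no explicit rate. Fisher randomization tests remain the appropriate tool in small experiments.

## Supporting Information

Sections A.1–A.3 show that the drift of every linear statistic of the chain is approximately linear. Section A.4 controls the stopping time, and Section A.5 identifies the limiting process. Sections A.6–A.9 deduce the theorems.

## A. Proof of main results

In Sections A.1–A.5, Condition 1(i) holds and $h$ is smaller than a constant depending only on $\eta$. Among these sections, only A.4 uses Condition 1(ii). The constant $C$ may change from line to line. It depends only on $\eta$ and, in bounds on expectations up to a fixed time $t$, on $t$.

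### A.1 The continuous-time chain and deterministic bounds

On $\Omega=\{\sigma\in\{\pm1\}^n:\sum_i\sigma_i=0\}$, define
$$S_v=v^{\mathrm T}\sigma,\qquad Z=U^{\mathrm T}\sigma,\qquad Q=|Z|^2,\qquad N=Q+p .$$
The letters $e,f$ denote unordered pairs of distinct units. Let $\sigma^e$ be $\sigma$ with the two coordinates in $e$ exchanged, and put $D_eF(\sigma)=F(\sigma^e)-F(\sigma)$. The pair $e$ is *active* if $\sigma^e\ne\sigma$.

Products of arrays indexed by pairs are taken entrywise. We write
$$\langle\phi,\psi\rangle=\frac1n\sum_e\phi_e\psi_e,\qquad\|\phi\|^2=\langle\phi,\phi\rangle,\qquad\|\phi\|_*^2=\max_{\mathcal M}\sum_{e\in\mathcal M}\phi_e^2,$$
where $\mathcal M$ ranges over collections of disjoint pairs. Averaging over perfect matchings gives $\|\phi\|\le\|\phi\|_*$. We also put $(\mathcal O\phi)_f=n^{-1}\sum_{e\cap f\ne\emptyset}|\phi_e|$.

Let $V_0$ equal $\log$ on $[1,\infty)$, and let it equal the cubic Taylor polynomial of $\log$ at 1 on $(-\infty,1)$. Put $V(q)=\gamma V_0(q/a)$. Then $V$ is nondecreasing and $C^3$, and
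$$|V^{(k)}(q)|\le Cp/(q+p)^k\qquad(k=1,2,3;\ q\ge-1/2).$$
Define
$$x_e=D_e\{V(Q)\},\qquad c_e=\exp\{-(x_e)_+\},\qquad\mathcal LF=\langle c,DF\rangle .$$
Let $\sigma(t)$ be the chain with generator $\mathcal L$ and uniform initial law, and let $\mu_t$ be its law at time $t$. Each $\mu_t$ is invariant under $\sigma\mapsto-\sigma$.

Put $a'=na/(n-1)$ and $T=\inf\{t:Q(t)\le a'\}$. On $\{Q>a'\}$, $c_e$ is exactly the PSRR acceptance probability. Hence $\sigma(T)$ has the PSRR law. Proposals arrive at total rate $n/4$.

For $v,w$ with zero sum, summing over treated–control pairs gives
$$\langle1,DS_v\rangle=-S_v,\qquad\langle DS_v,DS_w\rangle=2v^{\mathrm T}w+2S_vS_w/n .\tag{A1}$$
Centering $v$ does not change $S_v$, so $\|DS_v\|^2\le2|v|^2+2S_v^2/n$ for every $v$. Moreover,
$$\|DS_v\|\le2|v|,\quad\|DS_v\|_*\le3|v|,\quad|\langle\phi,DZ\rangle|\le2\|\phi\|,\quad\|\mathcal O\phi\|_*\le2\|\phi\| .\tag{A2}$$
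The third bound is dual to the first. The fourth follows from the Cauchy–Schwarz inequality, since a pair meets at most $2n$ pairs and at most two members of any $\mathcal M$.

For $e=\{i,j\}$, let $d_e=|u_i-u_j|\le2\sqrt h$, so that $\|d\|_*^2\le2p$. From $D_eQ=2Z^{\mathrm T}D_eZ+|D_eZ|^2$ we obtain
$$|D_eQ|\le Cd_e\sqrt N,\qquad\big\||DZ|^2\big\|_*\le C\sqrt{hp},\qquad\|DQ\|_*\le C\sqrt N.\tag{A3}$$
In particular, one switch changes $N$ by a factor $1+O(\sqrt h)$. Taylor's theorem then gives
$$|x_e|\le C|D_eQ|,\qquad\|x\|\le C\sqrt p,\qquad\|x-V'(Q)DQ\|\le C\sqrt h.\tag{A4}$$

Let $J_{fe}=2(D_fZ)^{\mathrm T}D_eZ$. Then $|J_{fe}|\le Ch$ and $\|J_{\cdot e}\|_*\le Cd_e$. For disjoint $e,f$ we have $J_{fe}=D_fD_eQ$.

Define $A_{fe}=D_fx_e$ for disjoint $e,f$, and $A_{fe}=0$ otherwise. This kernel is symmetric, and $A_{fe}(\sigma^f)=-A_{fe}(\sigma)$. Kernels act by $(A\phi)_f=\langle A_{f\cdot},\phi\rangle$, and $\circ$ denotes the entrywise product.

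**Lemma 1.** *At every $\sigma$, we have $|A_{fe}|\le Ch$, $\|A_{\cdot e}\|_*\le C\sqrt h$, and*
$$\|A\phi\|_*\le C|\langle\phi,DZ\rangle|+C\sqrt h\,\|\phi\|\le C\|\phi\| .\tag{A5}$$
*For any kernel $K$,*
$$\big\|(|A|\circ|K|)\phi\big\|_*\le C\sqrt h\,\max_e\|K_{\cdot e}\|_*\,\|\phi\| .\tag{A6}$$

*Proof.* For disjoint pairs,
$$\begin{aligned}A_{fe}&=V(Q+D_eQ+D_fQ+J_{fe})-V(Q+D_eQ)-V(Q+D_fQ)+V(Q)\\&=V'(Q)J_{fe}+V''(Q)D_fQ\,D_eQ+\Delta_{fe},\end{aligned}$$
where
$$|\Delta_{fe}|\le\frac CN\Big\{|J_{fe}|\,(|D_eQ|+|D_fQ|+h)+\sqrt h\,|D_eQ||D_fQ|\Big\}.$$
It follows that $|A_{fe}|\le C(|J_{fe}|+|D_eQ||D_fQ|/N)$, which gives the first two claims. With $\Delta=0$ on overlapping pairs, (A3) and the bounds on $J$ also give $\sum_{f\in\mathcal M}\|\Delta_{f\cdot}\|^2\le Ch$. Hence $\|\Delta\phi\|_*\le C\sqrt h\|\phi\|$.

Extending the two leading terms to overlapping pairs changes $(A\phi)_f$ by at most $Ch(\mathcal O\phi)_f$. The extended terms, applied to $\phi$, equal
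$$2V'(Q)(D_fZ)^{\mathrm T}\langle\phi,DZ\rangle+V''(Q)D_fQ\,\langle\phi,DQ\rangle .$$
Since $|\langle\phi,DQ\rangle|\le2\sqrt Q\,|\langle\phi,DZ\rangle|+C\sqrt{hp}\,\|\phi\|$, (A5) follows.

For (A6), bound the square of the $f$th entry by $\|A_{f\cdot}\|^2\langle K_{f\cdot}^2,\phi^2\rangle$ and sum over $f\in\mathcal M$. ∎

### A.2 A Poincaré inequality at finite times

The next lemma lets the bound on an increment be split between the two ends of a switch. We need this freedom to handle the kink.

**Lemma 2.** *Suppose that $b_e\ge0$ and $|D_eG(\sigma)|\le b_e(\sigma)+b_e(\sigma^e)$ for all $e$ and $\sigma$. Then*
$$\mathrm{var}_{\mu_t}(G)\le C\,E_{\mu_t}\|b\|_*^2 ,$$
*where $C$ depends only on $\eta$ and $t$ and is nondecreasing in $t$.*

*Proof.* Put $F_s=\exp\{(t-s)\mathcal L\}G$ and $\xi_e(s,\sigma)=D_eF_s(\sigma)$. The process $F_s(\sigma(s))$ is a martingale. The Bernoulli–Laplace generator $F\mapsto\langle1,DF\rangle$ has spectral gap one (Diaconis and Shahshahani, 1987), that is, $\mathrm{var}_{\mu_0}(F)\le\frac12E_{\mu_0}\|DF\|^2$. Hence, for every $\lambda\ge0$,
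$$\mathrm{var}_{\mu_t}(G)\le\mathcal I:=E_{\mu_0}\|\xi(0)\|^2+\int_0^t\mathrm e^{\lambda s}E_{\mu_s}\langle c,\xi(s)^2\rangle\,ds .$$

*Step 1: a differential inequality.* Fix $f$ and work on the set $\Omega_f$ where $f$ is active. A prime denotes evaluation at $\sigma^f$. Let $\langle\cdot,\cdot\rangle_f$ be the inner product restricted to pairs disjoint from $f$, and put $\mathcal L^fF=\langle c,DF\rangle_f$. We have
$$-\partial_s\xi_f=\langle c',\xi'\rangle-\langle c,\xi\rangle .$$
Pairs meeting $f$ contribute at most $\{\mathcal O(c\xi)\}_f+\{\mathcal O(c\xi)\}_f'$. For $e$ disjoint from $f$, we have $\xi_e'-\xi_e=D_e\xi_f$, so
$$c_e'\xi_e'-c_e\xi_e=c_e'D_e\xi_f+(c_e'-c_e)\xi_e .$$

Let $\chi_e=I_{\{x_e>0\}}$. By convexity,
$$\chi_eA_{fe}\le(x_e')_+-(x_e)_+\le\chi_e'A_{fe}.$$
Also $|c'_e-c_e|\le Cc_e|A_{fe}|$. With $\phi=c\chi|\xi|$, it follows that
$$\begin{aligned}|(c_e'-c_e)\xi_e+A_{fe}c_e\chi_e\xi_e|&\le A_{fe}(\chi_e'-\chi_e)c_e|\xi_e|+CA_{fe}^2c_e|\xi_e|\\&\le A_{fe}(\phi_e'-\phi_e)+CA_{fe}^2c_e|\xi_e|+Cc_e|A_{fe}||D_e\xi_f| .\end{aligned}$$

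Define the array
$$B=|A(c\chi\xi)|+|A\phi|+C(A\circ A)(c|\xi|)+\mathcal O(c\xi).$$
Lemma 1, (A2) and $c\le1$ give
$$\|B\|_*^2\le C\langle c,\xi^2\rangle .\tag{A7}$$
Summing over $e$ and using $A'_{fe}=-A_{fe}$, we obtain
$$-\partial_s\xi_f\le\mathcal L^f\xi_f+\langle\rho,|D\xi_f|\rangle_f+B_f+B_f',\qquad\rho_e=Cc_e|A_{fe}| .\tag{A8}$$
We take the constant in $\rho$ large enough that $|c_e'-c_e|\le\rho_e$. For small $h$, Lemma 1 gives $\rho_e\le c_e$, $\rho'_e\ge\rho_e/2$, and $\langle1,\rho^2/c\rangle_f\le1/16$.

*Step 2: comparison.* For $\kappa,\epsilon>0$, solve the linear equation
$$-\partial_s\Lambda_f=\mathcal L^f\Lambda_f+(\kappa+1)\Lambda_f+B_f^2/\kappa,\qquad\Lambda_f(t)=b_f^2+\epsilon$$
on $\Omega_f$. The solution is positive. Put $\omega=\Lambda_f^{1/2}$. The identity $\mathcal L^f\omega^2=2\omega\mathcal L^f\omega+\langle c,(D\omega)^2\rangle_f$, the arithmetic–geometric mean inequality and the Cauchy–Schwarz inequality give
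$$-\partial_s\omega\ge\mathcal L^f\omega+\langle c,(D\omega)^2\rangle_f^{1/2}+B_f\ge\mathcal L^f\omega+4\langle\rho,|D\omega|\rangle_f+B_f .$$
Evaluating this at $\sigma^f$ and replacing $c'$ by $c$ yields
$$-\partial_s\omega'\ge\mathcal L^f\omega'+\langle\rho,|D\omega'|\rangle_f+B_f'.$$

By (A8), the function $z=\xi_f-\omega-\omega'$ therefore satisfies
$$-\partial_sz\le\mathcal L^fz+\langle\rho,|Dz|\rangle_f .$$
The right side is nonpositive at any maximizer of $z(s,\cdot)$, because $\rho\le c$. Thus the Lipschitz function $s\mapsto\max_\sigma z(s,\sigma)$ is nondecreasing. It is nonpositive at $s=t$, so $z\le0$.

Now let $\epsilon\downarrow0$, and set $\Lambda_f=0$ outside $\Omega_f$. Since $\xi_f'=-\xi_f$, we conclude that
$$\xi_f(s,\sigma)^2\le2\Lambda_f(s,\sigma)+2\Lambda_f(s,\sigma^f).\tag{A9}$$

*Step 3: summation over pairs.* Let $I^f_{s,r}$ indicate that neither unit in $f$ is switched during $(s,r]$. Switches involving these two units have total rate at most one. Hence, for $F\ge0$,
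$$\exp\{(r-s)\mathcal L^f\}F(\sigma)\le\mathrm e^{r-s}E\{F(\sigma(r))I^f_{s,r}\mid\sigma(s)=\sigma\}.$$
Take $\lambda=\kappa+2$. Duhamel's formula gives $\mathrm e^{\lambda s}\Lambda_f(s,\sigma)\le E\{\Theta_f(s)\mid\sigma(s)=\sigma\}$, where
$$\Theta_f(s)=\mathrm e^{\lambda t}b_f(\sigma(t))^2I^f_{s,t}+\frac1\kappa\int_s^t\mathrm e^{\lambda r}B_f(r,\sigma(r))^2I^f_{s,r}\,dr .$$
Put
$$\Xi=\mathrm e^{\lambda t}E_{\mu_t}\|b\|_*^2+\frac1\kappa\int_0^t\mathrm e^{\lambda r}E_{\mu_r}\|B(r)\|_*^2\,dr .$$
Then $n^{-1}\sum_fE\Theta_f(s)\le\Xi$ for every $s$.

Insert (A9) into $\mathcal I$. Because $\mu_0$ is uniform, the initial term is at most $4\Xi$. The terms $\Lambda_f(s,\sigma)$ in the integral contribute at most $2t\Xi$.

For the remaining terms, recall that $c_f/n$ is the rate of jumping from $\sigma$ to $\sigma^f$. The compensation formula and the strong Markov property give
$$\int_0^t\frac{\mathrm e^{\lambda s}}n\sum_fE\{c_f(\sigma(s))\Lambda_f(s,\sigma(s)^f)\}\,ds\le E\sum_{(s,f)}\Theta_f(s),$$
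where the last sum runs over the times $s\le t$ and the pairs $f$ of the switches actually made. For each $r$, the switches with $s\le r$ and $I^f_{s,r}=1$ involve disjoint pairs. By the definition of $\|\cdot\|_*$, the right side is at most $\Xi$.

Combining these bounds with (A7),
$$\mathcal I\le(6+2t)\,\Xi\le(6+2t)\big(\mathrm e^{\lambda t}E_{\mu_t}\|b\|_*^2+C\mathcal I/\kappa\big).$$
Choosing $\kappa=2C(6+2t)$ completes the proof. ∎

Apply Lemma 2 first to $S_v$, which has mean zero, and then to $S_v^2$ with $b=|S_v||DS_v|$. For $|v|\le1$ and $s\le t$, this gives
$$E_{\mu_s}S_v^4\le C,\qquad E_{\mu_s}Q\le Cp,\qquad E_{\mu_s}x_e^2\le Ch .\tag{A10}$$
The last bound uses $|x_e|\le C(|S_{U(u_i-u_j)}|+h)$ for $e=\{i,j\}$.

**Lemma 3.** *For every $f$ and $s\le t$, $\ \sum_\sigma\{\mu_s(\sigma)^{1/2}-\mu_s(\sigma^f)^{1/2}\}^2\le Ch$.*

*Proof.* The process $\sigma(s)^f$ has law $\mu_s^f(\sigma)=\mu_s(\sigma^f)$ and starts from the uniform law. Its rates are $c^f_e(\sigma)=c_{f(e)}(\sigma^f)$, where $f(e)$ is the image of $e$ under the transposition $f$. The forward equations and the arithmetic–geometric mean inequality give
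$$\frac d{ds}\sum_\sigma(\mu_s\mu_s^f)^{1/2}\ge-\frac12\sum_\sigma(\mu_s\mu_s^f)^{1/2}\,\big\|c^{1/2}-(c^f)^{1/2}\big\|^2 .$$

For $e$ disjoint from $f$, the entry in the last norm is at most $|A_{fe}|$ in absolute value. These pairs contribute at most $Ch$ by Lemma 1.

For each of the at most $2n$ other pairs, the entry is at most $|x_e(\sigma)|+|x_{f(e)}(\sigma^f)|$. This has second moment at most $Ch$ under both $\mu_s$ and $\mu_s^f$, by the argument for (A10) with permuted coefficient vectors. Since $(\mu_s\mu_s^f)^{1/2}\le(\mu_s+\mu_s^f)/2$, the derivative is at least $-Ch$. Integrating from 0 proves the claim. ∎

### A.3 The drift of a linear statistic

**Lemma 4.** *For every unit vector $v$ with zero sum,*
$$\int_0^tE_{\mu_s}\big\{\mathcal LS_v+S_v+2V'(Q)S_{Hv}\big\}^2\,ds\le Ch^{1/4}.$$

*Proof.* Write $S=S_v$ and $\delta_{\{i,j\}}=|v_i-v_j|$. Then $|DS|\le2\delta$ and $\|\delta\|=1$.

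*Step 1: the linear part.* Let $r(x)=\exp(-x_+)-1+x/2$ and $\mathcal R=\langle r(x),DS\rangle$. By (A1),
$$\mathcal LS=-S-\tfrac12\langle x,DS\rangle+\mathcal R .$$
Using (A1) and $|u_i-u_j|^2=h_i+h_j-2H_{ij}$, direct summation gives
$$\langle DQ,DS\rangle=4S_{Hv}+\frac{4(Q-p)S}n-4\sum_ih_iv_i\sigma_i-\frac{8S_{Hv}}n .$$
Since $V'(Q)N/n\le Cp/n\le Ch$, the bounds (A4) and (A10) imply
$$E_{\mu_s}\{\mathcal LS+S+2V'(Q)S_{Hv}-\mathcal R\}^2\le Ch .\tag{A11}$$
It remains to bound $\mathcal R$. It is odd in $\sigma$ and therefore has mean zero. Until Step 4, we write $\mu=\mu_s$ and $E=E_{\mu_s}$.

*Step 2: summation by parts.* Fix $\theta\in(0,1]$. Let $\varsigma_e$ be $D_eQ/(\theta d_e)$ truncated to $[-1,1]$, with the convention $0/0=0$. Put $k_e=\mathrm{sgn}(D_eQ)-\varsigma_e$. For disjoint pairs,
$$|D_f\varsigma_e|\le K_{fe}:=|J_{fe}|/(\theta d_e),\qquad\text{and}\qquad\|K_{\cdot e}\|_*\le C/\theta .$$

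Consider the vectors $\phi_e=\varsigma_e\,D_eS\,D_eZ$ and $G=\langle\varsigma DS,DZ\rangle=n^{-1}\sum_e\phi_e$. We have $|\phi_e|\le C\sqrt h\,\delta_e$. By (A2), $|G|\le4$ and
$$|D_fG|\le2\|K_{f\cdot}DS\|+C\sqrt h\,(\mathcal O\delta)_f .$$
Hence $\big\||DG|\big\|\le C/\theta$.

Each of the three factors of $\phi_e$ changes sign under the switch $e$, so $\phi_e(\sigma^e)=-\phi_e(\sigma)$. With $m_e=1-(\mu^e/\mu)^{1/2}$, this gives
$$E|G|^2=-\frac1{2n}\sum_e\sum_\sigma(\mu\mu^e)^{1/2}\phi_e^{\mathrm T}D_eG+E\big\{G^{\mathrm T}\langle m\varsigma DS,DZ\rangle\big\}.$$
The product $|\phi_e||D_eG|$ is invariant under the switch $e$. Thus the first term is at most $E\langle|\phi|,|DG|\rangle\le C\sqrt h/\theta$. The second is at most $C\,E\|m\delta\|\le C\sqrt h$, by (A2) and Lemma 3. It now follows from (A5) that
$$E\|A(\varsigma DS)\|_*^2\le C\sqrt h/\theta .\tag{A12}$$

*Step 3: increments of $\mathcal R$.* We have $|r(x)|\le|x|/2$. Also $r(x)=r_0(x)-|x|/2$, where the derivative $\dot r_0(x)=1-\exp(-x_+)$ is 1-Lipschitz and at most $|x|$.

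Since $V$ is nondecreasing, $\mathrm{sgn}(D_eQ)$ is a subgradient of the absolute value at $x_e$. For disjoint $e,f$, convexity therefore gives
$$0\le D_f|x_e|-A_{fe}(\varsigma_e+k_e)\le A_{fe}D_f(\varsigma_e+k_e)\le|A_{fe}|K_{fe}+A_{fe}D_fk_e .$$
For such pairs we also have $D_fD_eS=0$ and $|D_fr_0(x_e)-A_{fe}\dot r_0(x_e)|\le A_{fe}^2$. Summing over $e$, we obtain $|D_f\mathcal R(\sigma)|\le b_f(\sigma)+b_f(\sigma^f)$ with
$$\begin{aligned}b={}&\mathcal O(x\delta)+|A\{\dot r_0(x)DS\}|+(A\circ A)|DS|+(|A|\circ K)|DS|\\&+|A(\varsigma DS)|+|A(kDS)|+|A(k|DS|)| .\end{aligned}$$
Lemmas 1 and 2, together with (A10) and (A12), yield
$$E\mathcal R^2\le C\big(\sqrt h/\theta+h/\theta^2+E\|k\delta\|^2\big).\tag{A13}$$
Taking $\theta=1$ and using $|k_e|\le1$ and (A11), we get the preliminary bound $E_{\mu_s}(\mathcal LS_w)^2\le C$ for every unit vector $w$ with zero sum.

*Step 4: time spent near the kink.* Now take $\theta=h^{1/4}$. Fix $e=\{i,j\}$ with $d_e>0$, and let $w=U(u_i-u_j)/d_e$. This unit vector has zero sum and entries bounded by $\sqrt h$. The jumps of $S_w$ are therefore at most $4\sqrt h\le\theta$.

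If $k_e\ne0$, then $e$ is active and $|D_eQ|=|4d_e^2\pm4d_eS_w|\le\theta d_e$. This implies $|S_w|\le\theta$.

We bound the time spent in this interval by the usual Tanaka argument. Let $\psi(0)=\psi'(0)=0$ and $\psi''=(2\theta)^{-1}I_{[-2\theta,2\theta]}$. Then $\psi$ is convex and 1-Lipschitz, and
$$\mathcal L\psi(S_w)\ge-|\mathcal LS_w|+\frac1{4\theta}I_{\{|S_w|\le\theta\}}\langle c,(DS_w)^2\rangle .$$
By (A1), $\langle c,(DS_w)^2\rangle\ge2-\langle|x|,(DS_w)^2\rangle$. By (A10), the subtracted term has mean at most $C\sqrt h$. Dynkin's formula and the preliminary bound now give
$$\int_0^t\mu_s(|S_w|\le\theta)\,ds\le C(\theta+\sqrt h).$$
Hence $\int_0^tE_{\mu_s}\|k\delta\|^2ds\le Ch^{1/4}$. Integrating (A11) and (A13) proves the lemma. ∎

### A.4 The stopping time

**Lemma 5.** *Under Condition 1, $P(T>t)\le\exp(Cp-pt/C)$ for all $t\ge0$, where $C$ depends only on $\eta$.*

*Proof.* We compare with the smooth rates of Barker (1965) and use a Lyapunov function in the manner of Bakry et al. (2008). Put
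$$\tilde c_e=(1+\exp x_e)^{-1}\le c_e,\qquad\tilde{\mathcal L}F=\langle\tilde c,DF\rangle .$$
Both $\mathcal L$ and $\tilde{\mathcal L}$ are reversible for $\pi=\exp\{-V(Q)\}$. We shall construct a function $\Phi$ such that
$$-\tilde{\mathcal L}\Phi\ge N/C\quad\text{and}\quad\|D\Phi\|^2\le CN\qquad\text{on }\{Q>a\}.\tag{A14}$$

*Step 1: (A14) suffices.* Let $F$ vanish on $\{Q\le a'\}$. Reversibility and the Cauchy–Schwarz inequality give
$$\frac1C\sum_\sigma\pi F^2N\le-\sum_\sigma\pi F^2\tilde{\mathcal L}\Phi=\sum_\sigma\pi F\langle\tilde c,DF\,D\Phi\rangle\le C\Big(\sum_\sigma\pi F^2N\Big)^{1/2}\Big(\sum_\sigma\pi\langle c,(DF)^2\rangle\Big)^{1/2}.$$
Since $N\ge p$, the semigroup of $\mathcal L$ killed at $T$ has $L^2(\pi)$ norm at most $\exp(-pt/C)$. On $\{Q>a'\}$ we have $\pi=(a/Q)^\gamma\le1$. Another application of the Cauchy–Schwarz inequality gives
$$P(T>t)\le\mathrm e^{-pt/C}\{E_{\mu_0}(Q/a)^\gamma\}^{1/2}.$$

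We can generate $\mu_0$ from a uniform perfect matching and independent signs within pairs. This shows that $E_{\mu_0}\exp(S_v)\le\exp(|v|^2)$. Averaging over $v=U\varepsilon/2$ with $\varepsilon\sim N(0,I_p)$ gives $E_{\mu_0}\exp(Q/8)\le2^{p/2}$. Finally, $(Q/a)^\gamma\le\exp(Cp+Q/8)$ by Condition 1(i). This proves the tail bound.

*Step 2: construction when $a+2\gamma\ge(1+\eta)p$.* Fix a small $\theta\in(0,1)$. In this step, $C$ does not depend on $\theta$. We write $o(N)$ for a quantity whose ratio to $N$ tends to zero uniformly as $h\to0$, with $\theta$ and $\eta$ fixed.

Let $g=H\sigma$ and $\ell_i=\mathrm{sgn}(g_i)(|g_i|-\theta)_+$, and put
$$\Psi=|\ell|^2/2,\qquad\Phi=Q+\theta^{-2}\Psi .$$
The term $\Psi$ deals with assignments whose imbalance is concentrated on few units. Fix $\sigma$ with $Q>a$, and let $\beta=V'(Q)=\gamma/Q\le C$. In expressions such as $DS_g$, the subscript is held at its current value.

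We have $4\tilde c=2-x+\vartheta(x)$, where $\vartheta(x)=x-2\tanh(x/2)$ is 1-Lipschitz and satisfies $|\vartheta(x)|\le|x|^3/12$. Put $x^0=2\beta DS_g$. By (A3) and (A4), $\|x-x^0\|\le C\sqrt{hp}$. The entries of $g-\ell$ are bounded by $\theta$, so
$$\|\vartheta(x^0)\|\le2\beta\|DS_\ell\|+\|\vartheta(2\beta DS_{g-\ell})\|\le2\beta\|DS_\ell\|+C\theta^2\sqrt Q .$$
For $w\in\{g,H\ell\}$ we have $S_w=g^{\mathrm T}w\ge0$. Thus (A1) gives
$$-4\langle\tilde c,DS_w\rangle\ge(2+4\beta)g^{\mathrm T}w-\big(2\beta\|DS_\ell\|+C\theta^2\sqrt Q\big)\|DS_w\|-o(N).\tag{A15}$$

Now $DQ=2DS_g+|DZ|^2$. By (A1), (A3) and (A4), $4\langle\tilde c,|DZ|^2\rangle=4p+o(N)$. Taking $w=g$ in (A15) therefore gives
$$-4\tilde{\mathcal L}Q\ge4(Q+2\gamma-p)-C\sqrt Q\,|\ell|-C\theta^2Q-o(N).\tag{A16}$$

Next, $|D_eg_i|\le4h\le\theta/2$ for small $h$. Hence $D\Psi=DS_{H\ell}+q$, where
$$0\le q_e\le\tfrac12\sum_{i:|g_i|>\theta/2}(D_eg_i)^2\le8h .$$
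The sum has at most $4Q/\theta^2$ terms, and $\|Dg_i\|^2\le4h$. So $\langle1,q\rangle$ and $\|q\|^2$ are both $o(N)$. In particular, $\|D\Psi\|^2\le CN$.

Both $|S_\ell|$ and $|S_{H\ell}|$ are at most $Q/\theta$. Since $\beta Q/n\le Ch$, (A1) implies
$$2\beta\|DS_\ell\|\|DS_{H\ell}\|\le4\beta\{|\ell|^2+Q^2/(n\theta^2)\}=4\beta|\ell|^2+o(N).$$
Taking $w=H\ell$ in (A15) and using $g^{\mathrm T}\ell\ge|\ell|^2$, we get
$$-4\tilde{\mathcal L}\Psi\ge2|\ell|^2-C\theta^2\sqrt Q\,|\ell|-o(N).\tag{A17}$$

On $\{Q>a\}$ we have $Q+2\gamma-p\ge\max(\eta p,Q-p)\ge\eta N/3$. Combining (A16) and (A17), and using $2\theta^{-2}|\ell|^2-C\sqrt Q|\ell|\ge-C\theta^2Q$, gives
$$-4\tilde{\mathcal L}\Phi\ge(4\eta/3-C\theta^2)N-o(N).$$
Choosing first $\theta$ and then $h$ sufficiently small proves (A14).

*Step 3: construction when $p\le1/\eta$.* Let $\Phi=Q-KQ^{-p}$ on $\{Q\ge a/2\}$, with $K=2(2p)^{p+1}$, and let $\Phi=0$ elsewhere. For small $h$, every neighbor of $\{Q>a\}$ lies in $\{Q\ge a/2\}$.

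On $\{Q>a\}$ we have $x_eD_e\Phi\ge0$, so $2\tilde{\mathcal L}\Phi\le\langle1,D\Phi\rangle$. By (A1) and (A3),
$$\langle1,DQ\rangle=2(p-Q)+o(N),\qquad\|DQ\|^2\ge8Q-o(N).$$
A second-order Taylor expansion then gives
$$\langle1,D\Phi\rangle\le2(p-Q)(1+KpQ^{-p-1})-4Kp(p+1)Q^{-p-1}+o(N)\le2(p-Q)-2KpQ^{-p-1}+o(N).$$
The last expression is at most $-2N/3+o(N)$, as one checks separately for $Q\le2p$ and $Q>2p$. The bound on $\|D\Phi\|$ follows from (A3). ∎

**Lemma 6.** *Under Condition 1, $E|S_v(T)|^3\le C|v|^3$ for every $v$, where $C$ depends only on $\eta$.*

*Proof.* We may take $v$ to be a unit vector with zero sum. By Lemma 5, there is $t_0=t_0(\eta)$ such that $E(T-t_0)_+\le C\mathrm e^{-p}$.

The jumps of $S=S_v$ are bounded and $\|DS\|\le2$, so
$$\mathcal L|S|^3\le3S|S|\,\mathcal LS+C(1+|S|).$$
By Dynkin's formula, (A10) and Lemma 4, $E|S(T\wedge t_0)|^3\le C$.

At every state, $|\mathcal LS+S|\le\|x\|\|DS\|\le C\sqrt p$. Hence $\mathcal L|S|^3\le Cp^{3/2}$ everywhere. Applying Dynkin's formula between $T\wedge t_0$ and $T$ gives $E|S(T)|^3\le C+Cp^{3/2}\mathrm e^{-p}\le C$. ∎

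### A.5 The limiting process

Consider a sequence satisfying Condition 1(i) with $h\to0$, $a/p\to\nu$ and $\gamma/p\to\bar\gamma$. Suppose that $p$ is constant or tends to infinity. Then $V'(pm)$ converges uniformly on $m\ge0$ to
$$\beta(m)=(\bar\gamma/\nu)V_0'(m/\nu),$$
which equals $\bar\gamma/m$ for $m\ge\nu$.

Let $w$ be a unit vector orthogonal to the constants and to the columns of $U$, with $\max_i|w_i|\to0$. Let $z$ be a unit vector in the column space of $U$. Put $\zeta=Z$ if $p$ is constant, and $\zeta=(S_z,Q/p)$ if $p\to\infty$.

**Lemma 7.** *For fixed $k$, the process $(\sigma_1,\dots,\sigma_k,S_w,\zeta)$ converges weakly in Skorokhod space. The $k+2$ blocks of the limit are independent. The first $k$ are stationary symmetric signs that flip at rate $1/2$. The next is a stationary Ornstein–Uhlenbeck process with $N(0,1)$ marginals. With $\mathsf B$ a standard Brownian motion, the last block solves*
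$$dZ=-\{1+2\beta(|Z|^2/p)\}Z\,dt+\sqrt2\,d\mathsf B,\qquad Z(0)\sim N(0,I_p),\tag{A18}$$
*if $p$ is constant, and*
$$dS=-\{1+2\beta(m)\}S\,dt+\sqrt2\,d\mathsf B,\qquad\dot m=2-2\{1+2\beta(m)\}m,\tag{A19}$$
*with $S(0)\sim N(0,1)$ and $m(0)=1$, if $p\to\infty$. The same holds with the block $S_w$ omitted.*

*Proof.* Given $\sigma_1(0),\dots,\sigma_k(0)$, the other treated units form a simple random sample. Linear statistics of such a sample are asymptotically normal when their largest coefficient is negligible relative to the norm of the centered coefficient vector (Hájek, 1960). This applies to linear combinations of $w$, $z$ and, for constant $p$, the columns of $U$. Also $E_{\mu_0}Q=np/(n-1)$ and $\mathrm{var}_{\mu_0}(Q)\le\frac12E_{\mu_0}\|DQ\|^2\le Cp$. So the initial laws converge as claimed.

In the rest of the proof, $o(1)$ refers to $L^1(ds\otimes P)$ on a bounded time interval. Lemma 4 identifies the drifts of the linear coordinates. Applying it to each column of $U$ and using the Cauchy–Schwarz inequality, we also get
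$$\frac{\mathcal LQ}p=\frac{2Z^{\mathrm T}\mathcal LZ+\langle c,|DZ|^2\rangle}p=2-2\{1+2V'(Q)\}\frac Qp+o(1).$$
By (A1) and (A10), $\langle c,DS_vDS_{v'}\rangle=2v^{\mathrm T}v'+o(1)$ for unit vectors $v,v'$ with zero sum. The jumps of $S_w$, $S_z$ and $Z$ tend to zero uniformly. If $p\to\infty$, then $\|DQ\|^2/p^2=o(1)$.

Switches involving the first $k$ units have total rate at most $k/2$. For each such switch, $c_e\to1$ in mean and the change in $(S_w,\zeta)$ tends to zero in mean square, uniformly in $e$. Each of these units has $n/2-O(k)$ active partners outside the first $k$. These switches therefore produce separate flips at rate $1/2$ and make a negligible contribution to the drifts and second moments above.

Let $\mathcal A$ be the generator of the stated limit. Taylor's theorem now gives $\mathcal LF-\mathcal AF=o(1)$ for every smooth compactly supported function $F$ of the displayed coordinates. The bounds on drifts and quadratic variations, together with Doob's inequality, give compact containment.

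Compact containment and this convergence of generators imply tightness, and they imply that every limit point solves the martingale problem for $\mathcal A$ (Ethier and Kurtz, 1986, Sections 3.9 and 4.8). That problem is well posed, since the blocks evolve separately and their coefficients are locally Lipschitz with linear growth. ∎

### A.6 Proof of Theorems 1 and 3

Termination follows from Lemma 5. Put $v=y/|y|$. By (1), the standardized estimator is $(1-1/n)^{1/2}S_v(T)$.

It suffices to show that every sequence satisfying Condition 1 with $h\to0$ has a subsequence along which the errors in the theorems tend to zero. We may therefore assume the setting of Section A.5 and that $R\to R_\infty$.

*Step 1: decomposition of the outcomes.* Write $v=Rz+r$, where $z$ is a unit vector in the column space of $U$ and $r=(I-H)v$. Relabel the units so that $|r_1|\ge|r_2|\ge\cdots$. Pass to a subsequence along which $r_i\to\varrho_i$ for each $i$. Choose $k_n\to\infty$ so slowly that
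$$k_nh\to0\qquad\text{and}\qquad\sum_{i\le k_n}(r_i-\varrho_i)^2\to0 .$$

Let $\bar r$ be $r$ with its first $k_n$ entries set to zero. Its entries are at most $k_n^{-1/2}$ in absolute value. Let $\Pi$ be the projection onto the constants and the columns of $U$. Since $\Pi r=0$ and $\Pi_{ii}\le2h$,
$$|\Pi\bar r|^2=|\Pi(r-\bar r)|^2\le2k_nh\to0 .$$
Put $\varrho_0=(1-R_\infty^2-\sum_{i\ge1}\varrho_i^2)^{1/2}$. If $\varrho_0>0$, normalizing $(I-\Pi)\bar r$ gives a vector $w$ as in Section A.5. If $\varrho_0=0$, we omit $w$. For each fixed $k$, Lemma 6 gives
$$\limsup E\Big\{S_v(T)-R_\infty S_z(T)-\varrho_0S_w(T)-\sum_{i\le k}\varrho_i\sigma_i(T)\Big\}^2\le C\sum_{i>k}\varrho_i^2 .\tag{A20}$$

*Step 2: stopping when $p$ is constant.* Let $T_\infty$ be the first time at which the solution of (A18) satisfies $|Z|^2\le\nu p$. The diffusion is nondegenerate, so it almost surely enters the open ball immediately after reaching it. The hitting time is therefore almost surely continuous in the path and the threshold. Hence $T$ converges to $T_\infty$ jointly with the process, and $T_\infty<\infty$ by Lemma 5.

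Equation (A18) and its initial law are rotation invariant, and $|Z(T_\infty)|^2=\min\{|Z(0)|^2,\nu p\}$. Thus $S_z(T)$ converges in law to $L_\infty=L_{p,\nu p}$.

*Step 3: stopping when $p\to\infty$.* Condition 1(ii) gives $\nu+2\bar\gamma\ge1+\eta$. While $m\ge\nu$, equation (A19) reads
$$\dot m=2(1-2\bar\gamma-m)\le-2\eta .$$
So $m$ crosses $\nu$ transversally at a deterministic time $T_\infty\ge0$, and $T\to T_\infty$ in probability.

The process $S$ in (A19) is centered Gaussian. Its variance solves the same linear equation as $m$, with the same initial value, and hence equals $m$. Thus $S_z(T)$ converges in law to $L_\infty\sim N(0,\nu)$.

*Step 4: conclusion.* In both cases, $L_{p,a}\to L_\infty$ in 2-Wasserstein distance, by dominated convergence and, if $p\to\infty$, the law of large numbers. In particular, $\nu_{p,a}\to EL_\infty^2$.

The other blocks in Lemma 7 are stationary and independent of the last block, which determines $T_\infty$. Almost surely they do not jump at $T_\infty$. Letting $k\to\infty$ in (A20), we obtain
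$$S_v(T)\xrightarrow{d}R_\infty L_\infty+\varrho_0\varepsilon_0+\sum_{i\ge1}\varrho_is_i,$$
where the $s_i$ are symmetric signs and all variables on the right are independent.

By Lemma 6, the second moments also converge. Hence
$$ES_v(T)^2\to1-R_\infty^2+R_\infty^2EL_\infty^2,$$
which proves Theorem 1.

Under the assumptions of Theorem 3, $\max_i|r_i|\le\max_i|v_i|+\sqrt h\to0$. So $\varrho_i=0$ for all $i\ge1$. Weak convergence together with convergence of second moments is equivalent to 2-Wasserstein convergence, which proves the first claim. The second claim follows because $1-(1-a/p)R^2\ge\eta$. ∎

### A.7 Proof of Theorem 2

(i) Let $\Sigma=E(\sigma\sigma^{\mathrm T})$ under PSRR. Then $\Sigma$ annihilates the constants, $\mathrm{tr}(\Sigma)=n$, and $\mathrm{tr}(H\Sigma)\le na/(n-1)$. The orthogonal complement of the constants and the covariates has dimension $n-1-p$. It therefore contains a unit vector $v$ with
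$$v^{\mathrm T}\Sigma v\ge\frac n{n-1}\cdot\frac{n-1-a}{n-1-p}.$$
Take $Y_i(1)=Y_i(0)=v_i$ and apply (1).

(ii) Take the covariate $(1,-1,0,\dots,0)$, and let both potential outcome vectors equal $(1,1,0,\dots,0)$. Then $R^2=0$. Since $a\le1$, an assignment is acceptable exactly when $\sigma_1=\sigma_2$. The variance of $\sigma_1+\sigma_2$ is therefore 4 under PSRR, while it is $2-2/(n-1)$ under complete randomization. ∎

### A.8 Proof of Theorem 4

Scale the outcomes so that $|y|=1$. Then $|y(j)|=O(1)$ and $\max_i|y_i(j)|\to0$. With the upper sign for $j=1$ and the lower sign for $j=0$,
$$\widehat y(j)=(1\pm\sigma)\circ\{y(j)\mp S_{y(j)}/n\}.$$
By Lemma 6, the centering term changes this vector by $O_P(n^{-1/2})$ in norm. The same lemma gives
$$E|H\{\sigma\circ y(j)\}|^2\le C\sum_ih_iy_i(j)^2\to0,\qquad E\Big\{\sum_i\sigma_iy_i(j)^2\Big\}^2\le C\sum_iy_i(j)^4\to0 .$$
Hence $|H\widehat y(j)-Hy(j)|=o_P(1)$ and $|\widehat y(j)|^2=2|y(j)|^2+o_P(1)$. The parallelogram identity yields
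$$n^2\widehat V=1-(1-a/p)R^2+|(I-H)\{y(1)-y(0)\}|^2+o_P(1).$$
The last squared norm is nonnegative, and it vanishes under additivity. Since $n^2\mathrm{var}_{\rm CR}(\widehat\tau)\to1$, both claims follow from Theorem 3. ∎

### A.9 Proof of Theorem 5

The variable $\mathcal N$ is the value at time $T$ of the proposal process, which is Poisson with rate $n/4$. Optional stopping and Lemma 5 give $E(\mathcal N)=nE(T)/4\le Cn$. This proves (i).

For (ii), Condition 1(i) eventually holds for some $\eta$, so Lemma 7 applies. Thus $Q/p$ converges in probability to the solution $m$ of (A19), uniformly on bounded time intervals. Until it reaches $\nu$, this solution is
$$m(t)=1-2\bar\gamma+2\bar\gamma\,\mathrm e^{-2t}.$$

If $\nu+2\bar\gamma>1$, then $m$ crosses $\nu$ transversally at time $\frac12\log\{2\bar\gamma/(2\bar\gamma+\nu-1)\}$, and $T$ converges in probability to this value. If $\nu+2\bar\gamma\le1$, then $m(t)>\nu$ for every finite $t$, so $T\to\infty$ in probability. The law of large numbers for the Poisson process converts these statements into the stated limits for $\mathcal N/n$. ∎
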